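# On the Limits of Approximation for Clustering Data into Nearly Independent Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of partitioning the rows of a matrix into few sets of small rank. The problem is easy when the rows lie on independent subspaces. We show that once the subspaces may overlap in an arbitrarily small constant fraction of the dimension, efficient algorithms cannot save even one dimension over a clustering that ignores the data.

Precisely, fix a prime $p$, an integer $t\ge2$ and $\varepsilon>0$, and assume that NP does not have subexponential algorithms. Then no polynomial-time algorithm distinguishes rank-$r$ matrices over GF($p$) whose rows split into $t$ sets of rank at most $(1+\varepsilon)r/t$ from those whose rows form an $\varepsilon$-biased set. This gives the optimal approximation ratios of subspace clustering with any fixed number of clusters and of rank partition. It also shows that trellis-width at most $\varepsilon r$ cannot be told from trellis-width at least $r-2$. A second reduction, which also works over the rationals, shows that finding any nontrivial clustering is as hard as approximating treewidth within a constant factor.

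## Introduction

**Problem Definition and Motivation** Ganian, Kanj, Ordyniak, and Szeider (2020) mapped the exact complexity of completing a matrix so that its rows fall into few subspaces of small rank. At the core of their problem is the case without constraints or missing entries, BASIC SUBSPACE CLUSTERING (BSC):

> Given a matrix $\mathbf M$ over GF($p$) and $t,d\in\mathbb N$, partition the rows of $\mathbf M$ into at most $t$ sets of rank at most $d$.

They proved that BSC is fixed-parameter tractable in $d+t$ and **NP**-hard for $t=2$. The hardness result concerns the exact optimum. It leaves open whether one can find a *good* clustering of high-dimensional data when an excellent one exists.

If $\mathbf M$ has rank $r$, the optimal $d$ lies between $r/t$ and $r$, so every partition is a $t$-approximation. Call $\mathbf M$ *$(t,\varepsilon)$-separated* if its rows can be partitioned into $t$ sets of rank at most $(1+\varepsilon)r/t$. For $\varepsilon=0$ the subspaces are independent, which is the classical setting for recovery guarantees (Costeira and Kanade 1998; Elhamifar and Vidal 2013). The clusters are then unions of components of the row matroid, and for fixed $t$ they can be found by dynamic programming. We ask how much of this survives for $\varepsilon>0$.

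The same question arises for the coding problems from which the hardness of BSC was derived. RANK PARTITION asks for a split of the rows into two halves with the smallest sum of ranks (Horn and Kschischang 1996). The *trellis-width* is the minimum, over all orderings of the rows, of the largest value of $\mathsf{rk}(\text{prefix})+\mathsf{rk}(\text{remaining rows})-r$ (Kashyap 2008).

The closest earlier gaps rest on the Small Set Expansion Hypothesis (SSEH). Hardt and Moitra (2013) used it to show that a single real subspace containing many of the rows is hard to find, and they asked for hardness under standard assumptions. Manurangsi (2017) used it to obtain a gap of $1/2+\varepsilon$ versus $1-\varepsilon$ for the fraction of hyperedges touched by a side of a bisection. SSEH also excludes constant-factor approximations of treewidth (Wu et al. 2014), and constant-factor hardness of treewidth is the subject of a recent preprint by Bonnet (2026).

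**Contribution** With $T$ clusters one can always reach rank $r-\kappa$, where $\kappa=\lfloor\log_p(T-1)\rfloor$, by covering the entire row space with $T$ subspaces. We show that this bound is exactly optimal, even on $(t,\varepsilon)$-separated inputs. For example, if the rows lie on two subspaces of dimension $0.51r$, it is hard to cover them with two hyperplanes.

Our main result, Theorem 3, is stronger: separated matrices cannot be distinguished from matrices whose rows look uniformly random to every linear test. The reduction is deterministic and runs in time $2^{O(n^\gamma)}$ for any $\gamma>0$. It therefore gives hardness unless $\mathbf{NP}\subseteq\mathbf{SUBEXP}=\bigcap_{\gamma>0}\mathbf{DTIME}(2^{n^\gamma})$, and in particular under the Exponential Time Hypothesis. The only hardness result it uses is that for the minimum distance of a code.

The main tool is a new quasi-random PCP. The notion is due to Khot (2006), as is the plan of starting from minimum distance and querying a polynomial encoding along curves. Hair and Sahai (2026) give a deterministic variant. What we add is a much stronger completeness property: the honest answers form a polynomial of degree $o(\sqrt m)$ on GF($p$)$^m$. Chan (2016) obtains comparably restrictive predicates, but his constraints involve shifted variables, which a partitioning problem cannot express directly.

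We then give a short, independent reduction for algorithms that must *output* a clustering (Theorem 13). It starts from treewidth and also applies to rational data. Table 1 summarizes the results.

| field | task | complexity | result |
|---|---|---|---|
| GF(2) | solve BSC exactly for $t=2$ | NPc | Ganian et al. (2020) |
| GF($p$) | find $T$ clusters of rank $\le r-\kappa$ | P | Observation 1 |
| GF($p$) | tell $(t,\varepsilon)$-separated from having no $T$ clusters of rank $\le r-\kappa-1$ | hard | Corollary 6 |
| GF($p$) | approximate RANK PARTITION within $2-\varepsilon$ | hard | Corollary 7 |
| GF($p$) | tell trellis-width $\le\varepsilon r$ from $\ge r-2$ | hard | Corollary 7 |
| GF($p$), $\mathbb Q$ | find $T$ clusters of rank $\le r-\kappa-1$ in a $(t,\varepsilon)$-separated matrix | tw-hard | Theorem 13 |

Table 1: Results for fixed $T\ge t\ge2$ and small $\varepsilon>0$, with $\kappa=0$ over $\mathbb Q$. "Hard" means not in polynomial time unless $\mathbf{NP}\subseteq\mathbf{SUBEXP}$. "Tw-hard" means at least as hard as approximating treewidth within a constant factor, under randomized reductions.

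## Preliminaries

**Matrices and Polynomials** The prime $p$ is fixed. We write $\chi(x)=e^{2\pi\mathrm i x/p}$, and $\mathrm{Tr}$ for the trace from an extension field to GF($p$). The closed complex unit disc is $\mathbb D$. The *degree* of a function $\mathrm{GF}(p)^m\to\mathrm{GF}(p)$ is the degree of its unique representing polynomial with all exponents below $p$. By the local limit theorem, at most $C_pp^m/\sqrt m$ such monomials have any given degree, for a constant $C_p$.

The *bias* of a linear functional $z$ on a list of vectors is $|\mathbb E_x\chi(z(x))|$, where $x$ is uniform in the list. A matrix is *$\varepsilon$-biased* if every nonzero functional has bias at most $\varepsilon$ on its rows. In that case a subspace of codimension $c$ contains at most a fraction $p^{-c}+\varepsilon$ of the rows, as one sees by averaging $\chi(z(x))$ over its annihilator. Rows may be repeated, which has no effect on BSC.

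**The Oblivious Bound** The following observation explains why small bias is the right notion of being unclusterable.

**Observation 1.** *Fix $T\ge2$ and let $\kappa=\lfloor\log_p(T-1)\rfloor$. Let $\mathbf M$ have $r\ge2\kappa$ columns and rank $r$.*

*(a) Its rows can be partitioned in polynomial time into $T$ sets of rank at most $r-\kappa$.*

*(b) From a partition into $T$ sets of rank at most $r-\kappa-1$, one can compute in polynomial time a nonzero functional of bias greater than $p^{-T(\kappa+1)}$.*

*Proof.* Part (a) is trivial for $\kappa=0$. Otherwise, map $\mathrm{GF}(p)^r$ linearly onto $\mathrm{GF}(p^\kappa)^2$, and take the preimages of the $p^\kappa+1\le T$ lines through the origin.

For (b), place each set in a subspace of codimension $\kappa+1$. These $T\le p^{\kappa+1}$ subspaces all contain $0$, so their union misses some vector $u$. Let $Z$ be the sum of their annihilators, so that $|Z|\le p^{T(\kappa+1)}$. No row agrees with $u$ on all of $Z$. Hence $\sum_{z\in Z}\chi(-z(u))\,\mathbb E_x\chi(z(x))=0$. The term $z=0$ equals $1$, so some other term has modulus greater than $1/|Z|$. □

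We also need the construction of Alon et al. (1992).

**Observation 2.** *Fix $0<\eta<1$. Given vectors $u_1,\dots,u_L$ over GF($p$) with span $U$, one can compute in polynomial time a list of vectors of $U$ on which every functional that does not vanish on $U$ has bias at most $\eta$. The list spans $U$, and its length depends only on $L$ and $\eta$.*

*Proof.* Let $a,b$ range over the smallest extension field with at least $L/\eta$ elements, and list the vectors $\sum_i\mathrm{Tr}(ba^{i-1})u_i$. The bias of $z$ is the probability that $a$ is a root of the nonzero polynomial $\sum_iz(u_i)X^{i-1}$. □

## The Approximability of Subspace Partitioning

This section derives our main result and its consequences from a test that is constructed in the next section.

**Theorem 3.** *Fix $t\ge2$ and $\varepsilon,\gamma>0$. A 3-CNF formula $\varphi$ of size $n$ can be transformed deterministically, in time $2^{O(n^\gamma)}$, into a matrix $\mathbf M$ over GF($p$) with $r\ge n$ columns and rank $r$ such that:*

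*(a) if $\varphi$ is satisfiable, the rows of $\mathbf M$ can be partitioned into $t$ sets of equal size, each of rank at most $(1+\varepsilon)r/t$;*

*(b) if $\varphi$ is unsatisfiable, $\mathbf M$ is $\varepsilon$-biased.*

The test is as follows. A *$\sigma$-random* subset contains each element independently with probability $\sigma$.

**Lemma 4.** *Fix $t\ge2$, $\gamma>0$ and $0<\theta<1/2$. There is an integer $m\ge\theta^{-2}$ with the following property, where $\Omega=\mathrm{GF}(p)^m$. From $\varphi$ one can compute, in time $2^{O(n^\gamma)}$, a set $V$ of size divisible by $t$ and a list $\mathcal Q$ of maps $q:\Omega\to V$. For uniform $q\in\mathcal Q$, each $q(\omega)$ is uniform in $V$, and:*

*(a) If $\varphi$ is satisfiable, then $V$ has a partition $V_1,\dots,V_t$, with densities within $\theta$ of $1/t$, such that with probability at least $1-\theta$ the indicators of all the sets $q^{-1}(V_c)$ have degree at most $\theta\sqrt m$.*

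*(b) If $\varphi$ is unsatisfiable, then for every $S\subseteq V$ of density $\sigma$, the set $q^{-1}(S)$ is within total variation distance $\theta$ of a $\sigma$-random subset of $\Omega$.*

We turn this gap into a gap in rank using a Reed–Muller code. Let $K=|\Omega|$, let $\mathcal C$ be the space of all functions on $\Omega$ up to some given degree, and let $R=\dim\mathcal C$. For $A\subseteq\Omega$, let $\mathsf{rk}(A)$ be the dimension of the restriction of $\mathcal C$ to $A$. Part (a) below is a dimension count in the style of Smolensky (1987).

**Lemma 5.** *(a) If $1_A$ has degree at most $\theta\sqrt m$, then $\mathsf{rk}(A)\le R|A|/K+C_p\theta K$.*

*(b) If $A$ is $\sigma$-random, then $\mathbb E\,\mathsf{rk}(A)\ge R\,(1-R/(\sigma K))$.*

*Proof.* Choose $R$ points whose evaluation functionals on $\mathcal C$ are independent. Every translate of this set has the same property. Averaging over the translates gives, for every $A$,
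$$\mathsf{rk}(A)\ge R|A|/K.\tag{1}$$

(a) The direct sum $1_A\mathcal C\oplus(1-1_A)\mathcal C$ has dimension $\mathsf{rk}(A)+\mathsf{rk}(\Omega\setminus A)$. Its members exceed the degree bound of $\mathcal C$ by at most $\theta\sqrt m$, so this dimension is at most $R+C_p\theta K$. Now apply (1) to $\Omega\setminus A$.

(b) Call $\omega$ *new* if evaluation at $\omega$ is not spanned by the evaluations at $A\setminus\{\omega\}$. This event is independent of whether $\omega\in A$, and at most $R$ elements of $A$ are new. So the expected number of new points is at most $R/\sigma$. All other points are spanned by $A$, and we apply (1) to them. □

*Proof of Theorem 3.* Assume $\varepsilon\le1$ and put $\eta=\varepsilon/8$. Apply Lemma 4 with $\theta$ sufficiently small in terms of $p,t,\eta$. By repeating the list, assume $|\mathcal Q|\ge n$. Choose the largest degree bound for which $R\le\eta^2K$. Since $m\ge\theta^{-2}$, we have $R\ge\eta^2K-C_p\theta K\ge\eta^2K/2$.

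Let $\mathcal W=\bigoplus_{q\in\mathcal Q}\mathcal C$. This is a space of functions on $\mathcal Q\times\Omega$ of dimension $r_0=|\mathcal Q|R$. Say that the vertex $q(\omega)$ *owns* the position $(q,\omega)$. Each vertex owns $|\mathcal Q|K/|V|$ positions. The restriction of $\mathcal W$ to the positions owned by $S\subseteq V$ has dimension
$$\rho(S)=\sum_{q\in\mathcal Q}\mathsf{rk}(q^{-1}(S)).$$

Suppose that $\varphi$ is satisfiable. Lemmas 4(a) and 5(a) give $\rho(V_c)\le r_0/t+(C_p+2)\theta|\mathcal Q|K$. We equalize the classes by moving at most $\theta|V|$ vertices into each, which adds at most $\theta|\mathcal Q|K$. As $|\mathcal Q|K\le2r_0/\eta^2$, we obtain for small $\theta$ that
$$\rho(V_c)\le(1+\eta)r_0/t.\tag{2}$$
If $\varphi$ is unsatisfiable, Lemmas 4(b) and 5(b) give
$$\rho(S)\ge(1-\eta-\theta)r_0\ge(1-2\eta)r_0\quad\text{whenever }|S|\ge\eta|V|.\tag{3}$$

We remove the slack in (3) with a rank-metric code (Delsarte 1978; Gabidulin 1985). Let $g=\lfloor2\eta r_0\rfloor$, identify $\mathcal W$ with $\mathrm{GF}(p^{r_0})$, and fix a basis. Let $\mathcal G\subseteq\mathcal W^{r_0}$ consist of the images of this basis under the linear maps $x\mapsto\sum_{0\le i<r_0-g}c_ix^{p^i}$. A nonzero polynomial of this form has at most $p^{r_0-g-1}$ roots. Therefore $\mathcal G$ has dimension $r=r_0(r_0-g)$, and the entries of every nonzero $(w_1,\dots,w_{r_0})\in\mathcal G$ span a space of dimension at least $g+1$.

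For $v\in V$, let $U_v\subseteq\mathcal G^*\cong\mathrm{GF}(p)^r$ be spanned by the functionals $w\mapsto w_i(q,\omega)$, where $i\le r_0$ and $v$ owns $(q,\omega)$. Apply Observation 2 to each of these spanning families. The resulting lists have equal length, and together they form the rows of $\mathbf M$. They span $\mathcal G^*$.

In the satisfiable case, (2) shows that the rows coming from $V_c$ have rank at most
$$r_0\,\rho(V_c)\le\frac{1+\eta}{1-2\eta}\cdot\frac rt\le(1+\varepsilon)\frac rt .$$

In the unsatisfiable case, a nonzero functional on the rows is a nonzero $w\in\mathcal G$. Let $S$ be the set of $v$ such that $w$ vanishes on $U_v$. Every $w_i$ vanishes on the positions owned by $S$, so $r_0-\rho(S)\ge g+1>2\eta r_0$. By (3), $|S|<\eta|V|$. Thus $w$ has bias at most $2\eta\le\varepsilon$. □

**Corollary 6.** *Assume $\mathbf{NP}\not\subseteq\mathbf{SUBEXP}$, and fix $T\ge t\ge2$ and $0<\varepsilon<1$. No polynomial-time algorithm distinguishes $(t,\varepsilon)$-separated matrices from matrices with no partition into $T$ sets of rank at most $r-\lfloor\log_p(T-1)\rfloor-1$. In particular, for $t$ clusters the minimum $d$ cannot be approximated within any constant below $t$. For given $d$, the minimum number of clusters cannot be approximated within any constant.*

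*Proof.* Decrease $\varepsilon$ below $p^{-T(\kappa+1)}$, and combine Theorem 3 with Observation 1(b). An algorithm would decide 3-SAT in time $2^{O(n^\gamma)}$ for every $\gamma>0$. □

**Corollary 7.** *Assume $\mathbf{NP}\not\subseteq\mathbf{SUBEXP}$ and fix $0<\varepsilon<1$. No polynomial-time algorithm distinguishes*

*(a) RANK PARTITION value at most $(1+\varepsilon)r$ from value at least $2r-2$; or*

*(b) trellis-width at most $\varepsilon r$ from trellis-width at least $r-2$.*

*Proof.* Apply Theorem 3 with even $t$ and with $\varepsilon'=\varepsilon/5$. In the unsatisfiable case, any half of the rows has rank at least $r-1$, because $p^{-2}+\varepsilon'<1/2$. This gives both lower bounds. For (a), take $t=2$. For (b), take $t\ge4/\varepsilon$ and order the rows class by class. A cut splits at most one class, so the width is at most $(t+1)(1+\varepsilon')r/t-r\le\varepsilon r$. □

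Theorem 3 also answers the finite-field analogue of the question of Hardt and Moitra. In case (a), a subspace of dimension at most $(1+\varepsilon)r/t$ contains a fraction $1/t$ of the rows. In case (b), no subspace of codimension at least $\log_p(1/\varepsilon)$ contains more than a fraction $2\varepsilon$.

## A Quasi-Random Test with Low-Degree Answers

We prove Lemma 4 in three steps. We first encode $\varphi$ by linear checks on a set $Y$. We then prove two facts about symmetric functions on $Y^s$. Finally, we distribute the checks among players indexed by $\Omega$. All parameters are constants, and by padding we may assume that $n$ is large compared with them.

**Linear Checks** We use the following theorem (Cheng and Wan 2012; Austrin and Khot 2014), with the gap raised to $2$ by tensoring. From $\varphi$ one can compute in deterministic polynomial time a linear code over GF($p$) of some length $n'\ge n$ and a positive integer $w\le n'$. The minimum distance is at most $w$ if $\varphi$ is satisfiable, and greater than $2w$ otherwise.

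Fix positive integers $e,j,m$, and put $b=\lceil(n')^{1/e}\rceil$. Let $\mathbb K$ be the smallest extension of $\mathrm{GF}(p^m)$ with at least $4b^{3ej}$ elements.

**Lemma 8.** *One can compute in polynomial time a matrix $\mathbf A$ over $\mathbb K$, with $b^{ej}$ columns and fewer than $b^{10ej}$ rows, as follows. If $\varphi$ is satisfiable, then for some $x\ne0$ at most a fraction $2^{1-j}$ of the entries of $\mathbf Ax$ are nonzero. Otherwise, for every $x\ne0$ at least a fraction $3/8$ are nonzero.*

*Proof.* Add repetition codes of length $2n'+1$ as direct summands until the dimension is $b^e$. The length is then at most $b^{3e}$. Take the $j$-th tensor power, which raises the minimum distance to the power $j$. Extend scalars to $\mathbb K$, which preserves it. The distance is now at most $w^j$ or greater than $(2w)^j$.

Label the coordinates $i$ with distinct $a_i\in\mathbb K$. Fix $Z\subseteq\mathbb K$ of density between $(2w)^{-j}$ and $2(2w)^{-j}$. For each $(u,v,\xi)\in\mathbb K^3$, the matrix $\mathbf A$ has a row that maps the message $x$, with codeword $z$, to
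$$\sum_{i\,:\,u+va_i\in Z}z_i\,\xi^i .$$
The satisfiable case follows from a union bound.

In the other case, the number of selected indices in the support of $z$ is a sum of pairwise independent indicators with mean at least $1$. By the second moment method, it is positive with probability at least $1/2$. The displayed polynomial in $\xi$ is then nonzero and has at most $|\mathbb K|/4$ roots. □

Let $D=11ej$ and $Y=(\mathbb K^{2b})^D$. We call the elements of $Y$ *points*, and their $D$ components *slots*. A *check* is a list of points. Its *value* under $\alpha:Y\to\mathrm{GF}(p)$ is the sum of $\alpha$ over the list.

The next lemma provides two distributions of checks, called *hard* and *soft*. For $\psi:Y\to\mathbb D$, we write $\mathsf{hard}(\psi)$ and $\mathsf{soft}(\psi)$ for the expected product of $\psi$ over the points of a check.

**Lemma 9.** *There are distributions of hard and soft checks, each of a fixed length at most $J=2^{D+1}+p+1$ and each uniform on a list computable in time $2^{O(b\log b)}$, such that:*

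*(a) If $\varphi$ is satisfiable, there is a nonzero $\mathbb K$-multilinear form $\Phi$ on $Y$ such that, under $F=\mathrm{Tr}\,\Phi$, every hard check has value $0$, and a soft check has value $0$ with probability at least $1-2^{1-j}$.*

*(b) For every $\tau>0$ there is an $\eta>0$, depending only on $\tau,p,D$, with the following property. If $\varphi$ is unsatisfiable and $|\mathsf{hard}(\psi)|\ge1-\eta$, then either $|\mathsf{soft}(\psi)|\le3/4$, or $\mathbb E_y|\psi(y)-z|\le\tau$ for a constant $z$ with $|z|=1$.*

*Proof.* Let $\nu(a)=(1,a,\dots,a^{2b-1})$, and let $\nu'(a)$ be the same vector with its last $b$ entries set to zero. For $\xi\in\mathbb K^{ej}$ and $\zeta\in\mathbb K^{10ej}$, define the points
$$y_{\xi,\zeta}=(\nu(\xi_1),\dots,\nu(\xi_{ej}),\nu(\zeta_1),\dots,\nu(\zeta_{10ej})),$$
$$y'_\xi=(\nu'(\xi_1),\dots,\nu'(\xi_{ej}),\nu(0),\dots,\nu(0)).$$
The formula $B(\xi,\zeta)=\Phi(y_{\xi,\zeta})$ identifies multilinear forms $\Phi$ with polynomials $B$ of individual degrees below $2b$. The polynomial $P(\xi)=\Phi(y'_\xi)$ consists of the terms of $B$ that are free of $\zeta$ and have individual degrees below $b$. Let $x$ be its coefficient vector.

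Index the columns of $\mathbf A$ by $\mathbf c\in\{0,\dots,b-1\}^{ej}$, and its rows by distinct nonzero $\mathbf r\in\{0,\dots,b-1\}^{10ej}$. With $\mathbf c^*=(b-1,\dots,b-1)$, put
$$\hat A(\xi,\zeta)=1+\sum_{\mathbf r,\mathbf c}\mathbf A[\mathbf r,\mathbf c]\,\xi^{\mathbf c^*-\mathbf c}\zeta^{\mathbf r}.$$
The coefficient of $\xi^{\mathbf c^*}\zeta^{\mathbf r}$ in $B$ is $\Phi(u_{\mathbf r})$ for a tuple $u_{\mathbf r}$ of unit vectors. If $B=\hat AP$, this coefficient equals $(\mathbf Ax)_{\mathbf r}$. Every $x$ arises from a form with $B=\hat AP$, since the $\zeta$-free part of $\hat AP$ is $P$.

For a point $u$, let $u[i\to v]$ be $u$ with slot $i$ replaced by $v$, and let $\lambda*u=u[1\to\lambda u_1]$. Let $\langle u\rangle$ be the following random list: split each slot uniformly as $u_i=u_i^0+u_i^1$, and list the $2^D$ points that take one summand from each slot. Each listed point is uniform in $Y$. If $F$ is additive in every slot, then $\langle u\rangle$ has value $F(u)$ under $F$.

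A hard check has one of five equally likely types, and is padded to length $J$ with the zero point. All of $u,i,v,v',\xi,\zeta$ and $\lambda\in\mathbb K$ are uniform.

1. The empty list.
2. $p$ copies of $u$.
3. The points $u[i\to v]$ and $u[i\to v']$, and $p-1$ copies of $u[i\to v+v']$.
4. The lists $\langle u[i\to\lambda u_i]\rangle$ and $\langle(-\lambda)*u\rangle$.
5. The lists $\langle\lambda*y_{\xi,\zeta}\rangle$ and $\langle(-\lambda\hat A(\xi,\zeta))*y'_\xi\rangle$.

A soft check is $\langle\lambda*u_{\mathbf r}\rangle$ for a uniform row $\mathbf r$ and uniform $\lambda$. Part (a) follows from Lemma 8.

For (b), let $o(1)$ denote quantities that tend to $0$ with $\eta$, at a rate depending only on $p$ and $D$. The product of $\psi$ over a hard check is $o(1)$-close in $L^1$ to a constant of modulus $1$. The same holds, with the same constant, for each type.

Multiplying $\psi$ by a constant of modulus $1$ does not affect the statement, so assume $\psi(0)\ge0$. Type 1 shows that $\psi(0)$ and the constant are both $1+o(1)$. Type 2 then shows that $\psi$ is $o(1)$-close in $L^1$ to $\chi\circ\alpha$ for some $\alpha:Y\to\mathrm{GF}(p)$. All points other than padding are uniform. Hence, with the padding removed, a hard check has value $0$ under $\alpha$ with probability $1-o(1)$. In particular, for each $i$,
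$$\alpha(u[i\to v])+\alpha(u[i\to v'])=\alpha(u[i\to v+v'])\tag{4}$$
holds with probability $1-o(1)$.

We correct $\alpha$ in the manner of Blum, Luby, and Rubinfeld (1993). Fix any $u$, and write each slot as the sum of the entries of a uniformly random $2\times2$ array. The row sums and the column sums give two independent copies of $\langle u\rangle$. Either copy can be refined, slot by slot, into the $4^D$ points formed from the entries. This takes fewer than $4^D$ instances of (4), each with uniform arguments. So the two copies have the same value with probability $1-o(1)$. Consequently, $\langle u\rangle$ takes one value $F(u)$ with probability $1-o(1)$, uniformly in $u$.

The function $F$ is additive in each slot. To see this, sample $\langle u[i\to v]\rangle$ and $\langle u[i\to v']\rangle$ with independent splittings in slot $i$ and common splittings elsewhere. Adding the splittings in slot $i$ gives a copy of $\langle u[i\to v+v']\rangle$. With positive probability, all three lists take their typical values and the $2^D$ instances of (4) relating them hold. Similarly, refining a uniform $u$ into $\langle u\rangle$ shows that $\alpha=F$ on all but an $o(1)$ fraction of $Y$.

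Checks of types 4 and 5 thus have value $0$ under $F$ with probability $1-o(1)$. A nonzero function that is additive in each of $D+1$ arguments is nonzero with probability at least $2^{-D-1}$. Type 4 therefore forces $F(u[i\to\lambda u_i])=F(\lambda*u)$ identically. So the equation $\mathrm{Tr}(\lambda\Phi(u))=F(\lambda*u)$ defines a $\mathbb K$-multilinear form $\Phi$.

The polynomial $B-\hat AP$ has degree at most $2bD\le|\mathbb K|/2$. If it were nonzero, type 5 would fail with probability at least $1/4$. Hence $B=\hat AP$.

If $\Phi=0$, then $\psi$ is $o(1)$-close to $1$. Otherwise $x\ne0$, and
$$|\mathsf{soft}(\psi)|=\big|\mathbb E\,\chi(\mathrm{Tr}(\lambda(\mathbf Ax)_{\mathbf r}))\big|+o(1)=\Pr[(\mathbf Ax)_{\mathbf r}=0]+o(1)\le\tfrac58+o(1).\qquad\square$$

**Symmetric Functions** Lemma 9 only controls product functions. The next lemma shows that the autocorrelation of any symmetric function is close to a mixture of products. It is a de Finetti theorem whose error does not depend on $|Y|$. The proof adapts the conditioning arguments of Raghavendra and Tan (2012) and Brandão and Harrow (2013). For a list $H$ of points, we write $\beta(H)=\prod_{y\in H}\beta(y)$.

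**Lemma 10.** *For every $h\ge1$ and $\delta>0$, the following holds for all sufficiently large $s$. For every finite set $Y$ and symmetric $f:Y^s\to\{-1,1\}$, there is a random function $\beta:Y\to\mathbb D$ with*
$$\mathop{\mathbb E}_{H,H'\in Y^h}\Big|\mathop{\mathbb E}_{M\in Y^{s-h}}f(M,H)f(M,H')-\mathop{\mathbb E}_\beta\beta(H)\overline{\beta(H')}\Big|\le\delta .$$

*Proof.* Choose $y\in Y^{2s}$ uniformly. Given $y$, choose a vector $\zeta$ of $2s$ cube roots of unity with probability
$$3^{-2s}\binom{2s}{s}^{-1}\Big|\sum_{S\subseteq[2s],\,|S|=s}f(y_S)\prod_{i\in S}\zeta_i\Big|^2 .$$
These probabilities sum to $1$ by Parseval's identity. The pairs $X_i=(y_i,\zeta_i)$ are exchangeable.

Put $H=(y_1,\dots,y_h)$ and $H'=(y_{h+1},\dots,y_{2h})$. Expanding the square gives
$$\mathbb E\Big[\prod_{i\le h}\bar\zeta_i\,\zeta_{h+i}\;\Big|\;H,H'\Big]=\frac{\binom{2s-2h}{s-h}}{\binom{2s}{s}}\;\mathbb E_Mf(M,H)f(M,H').\tag{5}$$
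The ratio of binomial coefficients tends to $4^{-h}$. Given all other variables, the probability of $\zeta_1$ is proportional to $|a+a'\zeta_1|^2$ for some $a,a'\in\mathbb C$. Its conditional mean therefore has modulus $|aa'|/(|a|^2+|a'|^2)\le1/2$.

Let $E_i$ be the entropy of $X_{i+1}$ given $X_1,\dots,X_i$. This sequence is nonincreasing, with $E_0\le\log(3|Y|)$ and $\sum_{i<2s}E_i\ge2s\log|Y|$. Hence $E_0-E_s\le2\log3$. Fix an integer $L$, and let $s\ge2hL$. There is a $g<2hL$ with $E_g-E_{g+2h}\le(2\log3)/L$. Let $\Theta$ consist of the last $g$ pairs.

Given $\Theta$, the expected relative entropy of $(X_1,\dots,X_{2h})$ from the product of its marginals is
$$\sum_{i<2h}(E_g-E_{g+i})\le(4h\log3)/L .$$
Moreover, $y_1,\dots,y_{2s-g}$ are independent of each other and of the points in $\Theta$. Their mutual informations with $\Theta$ thus sum to at most $g\log3$, so each is at most $(g\log3)/(2s-g)$.

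Consider the modified law in which $y_1,\dots,y_{2h}$ are uniform and independent of $\Theta$, and each $\zeta_i$ is drawn independently from its conditional law given $(\Theta,y_i)$. Where that law is undefined, use the uniform one. By Pinsker's inequality, the modified law is arbitrarily close in total variation to the true one, once $L$ and then $s$ are large. This holds uniformly in $Y$ and $f$.

Set $\beta(y)=2\,\mathbb E[\bar\zeta_1\mid\Theta,\,y_1=y]\in\mathbb D$. Under the modified law, the left side of (5) equals $4^{-h}\,\mathbb E_\beta\beta(H)\overline{\beta(H')}$. The lemma follows. □

A *deal* gives each of $K$ players a random multiset of points. It is *fair* if the number of points of each player is fixed, and all the points given to any two players are independent and uniform. Deals are added by sampling them independently and taking unions. The following is a Lindeberg argument, as used for pairwise independent distributions by Mossel (2010).

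**Lemma 11.** *Consider a sum of fair deals, each giving at most $J$ points to a player. Give each player a further $N$ private points, uniform and independent of everything else. If $f_\omega\in[-1,1]$ is a symmetric function of the points of player $\omega$, then*
$$\Big|\mathbb E\prod_\omega f_\omega-\prod_\omega\mathbb Ef_\omega\Big|\le4^KK\sqrt{J/N}.$$

*Proof.* Reveal the fair deals one at a time, and let $Z_\omega$ be the conditional expectation of $f_\omega$. The quantity $\mathbb E\prod Z_\omega$ starts at $\prod\mathbb Ef_\omega$. It ends at $\mathbb E\prod f_\omega$, because the private points are independent.

Condition on the past. The next increments of the $Z_\omega$ are centered, pairwise independent, and bounded by $2$. Let $\sigma_\omega^2$ be their variances. The unrevealed points of $\omega$ contain at least $N/J$ disjoint blocks of the size about to be revealed. The centered conditional expectations of $f_\omega$ on these blocks are orthogonal, and by symmetry each has variance $\sigma_\omega^2$. Bessel's inequality gives $\sigma_\omega^2\le J/N$.

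Expand the change of $\prod Z_\omega$. Terms with one or two increments have mean zero. By Cauchy–Schwarz and pairwise independence, each remaining term has mean of modulus at most
$$2^K\sigma_{\omega_1}\sigma_{\omega_2}\sigma_{\omega_3}\le2^K\sqrt{J/N}\sum_\omega\sigma_\omega^2 .$$
There are at most $2^K$ terms. For each player, the expectations of $\sigma_\omega^2$ sum to at most $1$ over all steps. □

**The Test** We can now assemble the construction. Each player is assigned checks, which are hidden from the other players on random curves, as in Beaver and Feigenbaum (1990). Each player's points are then shuffled, a device also used by Ishai et al. (2006).

*Proof of Lemma 4.* Identify the set of players $\Omega=\mathrm{GF}(p)^m$ with the subfield $\mathrm{GF}(p^m)$ of $\mathbb K$, and let $K=p^m$. A *random curve* is a map $y(\omega)=y_0+\omega y_1+\omega^2y_2$ with uniform $y_0,y_1,y_2\in Y$. Its values at any three players are independent and uniform. For $W\subseteq\Omega$ we use two kinds of fair deals.

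- A *free deal* on $W$ takes a random curve and gives $y(\omega)$ to each $\omega\in W$.
- A *hard* or *soft deal* on $W$, *anchored* at $\omega_0\in W$, first samples a check of that kind. For each point $a$ of the check, it takes an independent random curve conditioned on $y(\omega_0)=a$, and gives $y(\omega)$ to each $\omega\in W\setminus\{\omega_0\}$. The player $\omega_0$ receives nothing.

For $i\in[m]$ and $c\in\mathrm{GF}(p)$, let $W_{i,c}$ be the set of players whose $i$-th coordinate is $c$. The *layer* $L_{i,c}$ is the sum of the following deals on $W_{i,c}$: first $N_1+N_2$ free deals, and then, for each $\omega_0\in W_{i,c}$, $N_2$ hard deals and $N_0$ soft deals anchored at $\omega_0$. Every player of $W_{i,c}$ receives the same number $h$ of points.

Let $G_i$ be the sum of $s$ free deals on $\Omega$ and all layers $L_{i',c}$ with $i'\le i$. Put $V=(Y^{s+mh})^\ell\times[t]$. To sample $q$, take $\ell$ independent copies of $G_m$. The vertex $q(\omega)$ consists of the $\ell$ multisets of player $\omega$, each in an independent random order, and an independent uniform element of $[t]$. It is uniform in $V$. The list $\mathcal Q$ has one entry for each outcome of the random choices.

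*Parameters.* The construction takes time $2^{O(b\log b)}$. We fix $e$ so that this is $2^{O(n^\gamma)}$, and $\ell$ so that $p^{-\ell}\le\theta/2$. As functions of $j$, with $D=11ej$, define
$$\Delta=(p-1)(2+\log_p2D),\qquad m=\big\lceil(\ell(p-1)\Delta/\theta)^2\big\rceil,\qquad\delta_0=\Big(\frac{\theta}{16p^2\ell\,2^K}\Big)^{2^m}.$$
Let $N_0$ be least with $2(3/4)^{N_0}\le\delta_0$. As $j$ grows, $K=2^{O(\log^2j)}$ and $N_0=O(K^2)$. We can therefore fix $j$ such that
$$\ell mKN_0\cdot2^{1-j}\le\theta.\tag{6}$$

The remaining constants do not affect (6). We choose them in this order:

- $N_1$ with $4^KK\sqrt{J/N_1}\le\delta_0$;
- $\tau$ with $2N_1K\sqrt\tau\le\delta_0$, and $\eta\le\tau$ from Lemma 9(b);
- $N_2$ with $2(1-\eta)^{N_2}\le\delta_0$, which determines $h$;
- $s$ large enough for Lemma 10 with error $\delta_0/(4K)$, and for the balance condition below.

*Completeness.* Take $F=\mathrm{Tr}\,\Phi$ from Lemma 9(a). Label a vertex by the vector in $\mathrm{GF}(p)^\ell$ of the sums of $F$ over its $\ell$ blocks. Since $F$ is nonzero and additive in each slot, $|\mathbb E\chi(cF)|\le1-2^{1-D}$ for $c\ne0$. For large $s$, the label is thus within $\theta/2$ of uniform. Divide the labels into $t$ groups whose sizes differ by at most one. This gives classes $V_1,\dots,V_t$ of the required densities.

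By (6), with probability at least $1-\theta$, every check used in $q$ has value $0$. In that event, each deal on a set $W$ contributes
$$1_W(\omega)\sum_{\text{its curves }y}F(y(\omega))$$
to the sum of player $\omega$. This formula is also correct at the anchor, where it gives the value of the check.

The function $\Phi(y(\omega))$ is a univariate polynomial in $\omega$ of degree at most $2D$. Since $\omega\mapsto\omega^p$ is linear over GF($p$), the degree of $\mathrm{Tr}(a\omega^i)$ on $\mathrm{GF}(p)^m$ is at most the base-$p$ digit sum of $i$. The indicator $1_W$ has degree at most $p-1$. So each label coordinate has degree at most $\Delta$ as a function of $\omega$. Each class indicator then has degree at most $\ell(p-1)\Delta\le\theta\sqrt m$.

*Soundness.* Let $\varphi$ be unsatisfiable, and put $\delta_i=4p\sqrt{\delta_{i-1}}$ for $i\ge1$. We use a Cauchy–Schwarz induction similar to that of Lovett (2009).

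**Claim 12.** *Let $\Gamma\subseteq\Omega$ be obtained by fixing the last $m-i$ coordinates. For $\omega\in\Gamma$, let $f_\omega\in[-1,1]$ be a symmetric function of the points that $\omega$ receives in $G_i$. Then $|\mathbb E\prod_{\omega\in\Gamma}f_\omega-\prod_{\omega\in\Gamma}\mathbb Ef_\omega|\le\delta_i$.*

For $i=0$ there is one player and nothing to prove. Let $i\ge1$. The difference is linear in each $f_\omega$, so we may assume that the values are $\pm1$.

For one $c$ at a time, replace $N_1$ of the free deals of $L_{i,c}$ by $N_1$ private points for each player of $W_{i,c}$. After all $p$ replacements, Lemma 11 bounds the difference by $\delta_0$. Since $p\sqrt{6\delta_{i-1}}+\delta_0\le\delta_i$, it suffices to show that one replacement changes the expectation by at most $\sqrt{6\delta_{i-1}}$.

Let $\Gamma_c=\Gamma\cap W_{i,c}$, and let $\mu$ be the law of $L_{i,c}$ minus the law of its replacement. Write $M_\omega$ for the points of $\omega$ in $G_{i-1}$, and $H_\omega$ for its points in this layer. Factors with $\omega\notin\Gamma_c$ do not depend on $H$ and are bounded by $1$. By Cauchy–Schwarz, the squared change is at most
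$$\iint\mathbb E_M\prod_{\omega\in\Gamma_c}f_\omega(M_\omega,H_\omega)f_\omega(M_\omega,H'_\omega)\;d\mu(H)\,d\mu(H').$$

For fixed $H$ and $H'$, the induction hypothesis applies to $\Gamma_c$. It lets us move $\mathbb E_M$ inside the product, at a total cost of $4\delta_{i-1}$. Under both laws in $\mu$, the points of $H_\omega$ are independent and uniform. We may therefore apply Lemma 10 to each factor, with independent random functions $\beta_\omega$, at a total cost of $\delta_0$. The squared change is thus at most
$$4\delta_{i-1}+\delta_0+\mathbb E_\beta|I(\beta)|^2,\qquad\text{where }I(\beta)=\int\prod_{\omega\in\Gamma_c}\beta_\omega(H_\omega)\,d\mu(H).$$

It remains to show that $|I(\beta)|\le\delta_0$ for all functions $\beta_\omega:Y\to\mathbb D$. For a random curve $y$, put
$$v=\mathbb E\prod_{\omega\in\Gamma_c}\beta_\omega(y(\omega)),\qquad\psi_\omega(a)=\mathbb E\Big[\prod_{\omega'\in\Gamma_c\setminus\{\omega\}}\beta_{\omega'}(y(\omega'))\;\Big|\;y(\omega)=a\Big].$$
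The deals are independent, so $I(\beta)$ factors. We bound by $1$ the factors of deals anchored outside $\Gamma_c$. With $v_0=\prod_{\omega\in\Gamma_c}\mathbb E_a\beta_\omega(a)$, this gives
$$|I(\beta)|\le|v^{N_1}-v_0^{N_1}|\cdot|v|^{N_2}\prod_{\omega\in\Gamma_c}|\mathsf{hard}(\psi_\omega)|^{N_2}\,|\mathsf{soft}(\psi_\omega)|^{N_0}.$$
This is at most $\delta_0$ if $|v|<1-\eta$, if some $|\mathsf{hard}(\psi_\omega)|<1-\eta$, or if some $|\mathsf{soft}(\psi_\omega)|\le3/4$.

Otherwise, Lemma 9(b) shows that every $\psi_\omega$ is $\tau$-close to a constant of modulus $1$. Since $v=\mathbb E_a\beta_\omega(a)\psi_\omega(a)$, we get $|\mathbb E_a\beta_\omega(a)|\ge1-2\tau$. So $\beta_\omega$ is within $2\sqrt\tau$ of its mean in $L^1$. Then $|v-v_0|\le2K\sqrt\tau$, and the first factor is at most $2N_1K\sqrt\tau\le\delta_0$. This proves the claim.

Finally, fix $S\subseteq V$ and $A\subseteq\Omega$. After averaging over the orderings and the last coordinate, $\Pr[q^{-1}(S)=A]$ has the form $\mathbb E\prod_\omega f_\omega$, where $f_\omega\in[0,1]$ is symmetric in each of the $\ell$ blocks. Replace the copies of $G_m$, one at a time, by fully independent points. By Claim 12, the probability changes by at most $\ell\delta_m$ in total, and it becomes that of a $\sigma$-random set. Summing over $A$ bounds the total variation distance by
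$$2^K\ell\,\delta_m\le2^K\ell\cdot16p^2\,\delta_0^{2^{-m}}=\theta.\qquad\square$$

## The Search Problem and Rational Data

Theorem 3 shows that even detecting a clustering is hard, but its proof relies on positive characteristic. We now consider algorithms that output a clustering, and we allow rational entries. Over $\mathbb Q$, finitely many proper subspaces never cover the whole space, so we set $\kappa=0$. Over GF($p$) we keep $\kappa=\lfloor\log_p(T-1)\rfloor$.

We use one standard fact about gammoids (see Marx 2009). Given a digraph with a set of sources, one can assign vectors to its vertices in randomized polynomial time, with the following property holding except with exponentially small probability. The rank of every vertex set equals the maximum number of vertex-disjoint paths into it from the sources. The vectors can be taken over $\mathbb Q$ or over an extension of GF($p$) of polynomial degree.

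**Theorem 13.** *Let $\mathbb F$ be GF($p$) or $\mathbb Q$, and fix $T\ge t\ge2$ and $\varepsilon>0$. Suppose that a polynomial-time algorithm partitions every $(t,\varepsilon)$-separated matrix over $\mathbb F$, of sufficiently large rank $r$, into $T$ sets of rank at most $r-\kappa-1$. Then treewidth has a randomized polynomial-time constant-factor approximation.*

*Proof.* Let $\sigma=p^{-T(\kappa+1)}/2$ over GF($p$), and $\sigma=1/T$ over $\mathbb Q$. Put $c=\lceil1/\sigma\rceil$ and $a=\lceil2t/\varepsilon\rceil$, and let $C\ge ca^2$ be a sufficiently large integer. Let $G$ have treewidth less than $w$, and let $X$ be a set of $Cw$ vertices. We show how to find sets $X_0,S\subseteq X$ and a set $Z$ that meets all $X_0$–$S$ paths, with $|Z|<\min(|X_0|,|S|)$.

Form a digraph with $c$ copies of each vertex of $G$, and arcs in both directions between copies of adjacent vertices. For each $x\in X$, add a source with arcs to the copies of $x$. Represent the gammoid in a space of dimension $|X|$, and let $U_x$ be the span of the copies of $x$. A minimal vertex cut contains all or none of the copies of a vertex. So Menger's theorem gives, for $S\subseteq X$,
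$$\dim\sum_{x\in S}U_x=\min\big\{c|Z|+|X\setminus X_0|\;:\;X_0\subseteq X,\ Z\text{ meets all }X_0\text{–}S\text{ paths}\big\}.\tag{7}$$
For $S=X$ the dimension is $|X|$.

We build a matrix with one list of rows for each $x\in X$. Over $\mathbb Q$, if $u_1,\dots,u_c$ represent the copies of $x$, we list $\sum_i\lambda^{i-1}u_i$ for $\lambda=1,\dots,Tc$. Any $c$ of these rows span $U_x$. Over GF($p$), we regard each $U_x$ as a GF($p$)-space, which scales all dimensions equally, and apply Observation 2 with $\eta=\sigma$ to spanning families of equal size.

This matrix is $(t,\varepsilon)$-separated. Indeed, there is a union $Z_0$ of at most $a$ bags of an optimal tree-decomposition such that each component of $G-Z_0$ has at most $|X|/a$ vertices of $X$. To obtain it, repeatedly cut off a lowest subtree that holds more than $|X|/a$ remaining vertices of $X$. Distribute the components and the vertices of $Z_0$ greedily into $t$ groups. This partitions $X$ into sets $S_1,\dots,S_t$ of size at most $|X|/t+|X|/a$. Taking $Z=Z_0$ and $X_0=X\setminus S_i$ in (7) bounds the dimension for $S_i$ by
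$$caw+|X|/t+|X|/a\le(1+\varepsilon)|X|/t .$$

Run the assumed algorithm. From its output we obtain a set $S\subseteq X$, with $|S|\ge\sigma|X|$, whose spaces $U_x$ lie in a common proper subspace:

- Over $\mathbb Q$, each $x$ has $c$ of its rows in one cluster. So the span of some cluster contains $U_x$ for at least $|X|/T$ vertices $x$.
- Over GF($p$), Observation 1(b) yields a nonzero functional of bias greater than $2\sigma$. It must vanish on at least a fraction $\sigma$ of the spaces $U_x$.

A minimum cut for (7) now satisfies $c|Z|<|X_0|\le|X|$. Hence $|Z|<|X_0|$ and $|Z|<|S|$, as required.

We finish with the recursion of Robertson and Seymour (1995). A call receives an induced subgraph $G$ and a set of fewer than $Cw$ vertices that must lie in its root bag. If $G$ has at most $2Cw$ vertices, the call returns one bag. Otherwise, it enlarges the set to a set $X$ of size $Cw$, finds $X_0,S,Z$, and creates the root bag $X\cup Z$.

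For each component $G'$ of $G-(X\cup Z)$, we recurse on $G'$ together with its neighborhood, which must lie in the new root bag. This neighborhood cannot meet both $X_0\setminus Z$ and $S\setminus Z$. Its size is therefore at most $|X|-\min(|X_0|,|S|)+|Z|<Cw$. Each call that recurses adds to $X$ a vertex that no other call adds, so the number of calls is polynomial. All bags have at most $2Cw$ vertices. Trying $w=1,2,\dots$, and abandoning any run that fails, completes the proof. □

The last corollary uses the statement that treewidth is **NP**-hard to approximate within every constant factor, for which we refer to the preprint of Bonnet (2026). We have not verified that result independently, and nothing else in this paper depends on it.

**Corollary 14.** *Given the **NP**-hardness of approximating treewidth within every constant factor, the algorithm in Theorem 13 does not exist unless $\mathbf{NP}\subseteq\mathbf{BPP}$. In particular, given points that span $\mathbb Q^r$ and lie on two subspaces of dimension at most $(1/2+\varepsilon)r$, it is then hard to cover them with any fixed number of hyperplanes through the origin.*

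## Conclusion

We determined how well a fixed number of subspaces can be fitted to data in the worst case. Over GF($p$), the best guarantee achievable in polynomial time is the one obtained by covering the whole space, unless $\mathbf{NP}\subseteq\mathbf{SUBEXP}$. This holds arbitrarily close to the tractable case of independent subspaces. Since our instances have no missing entries and no constraints, the lower bounds also apply to the completion problem of Ganian et al. with $t$ fixed and covering number zero. Thus allowing approximation does not let one drop the parameter $d$ from their algorithm.

Two questions remain open. The first is whether the reduction of Theorem 3 can be made polynomial, and whether detection is equally hard over $\mathbb Q$. The second is how quickly $\varepsilon$ must decrease with $r$ before $(t,\varepsilon)$-separated matrices become easy to cluster.

## References

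Alon, N.; Goldreich, O.; Håstad, J.; and Peralta, R. 1992. Simple constructions of almost $k$-wise independent random variables. *Random Struct. Algorithms* 3(3).

Austrin, P., and Khot, S. 2014. A simple deterministic reduction for the gap minimum distance of code problem. *IEEE Trans. Information Theory* 60(10).

Beaver, D., and Feigenbaum, J. 1990. Hiding instances in multioracle queries. In *STACS 1990*.

Blum, M.; Luby, M.; and Rubinfeld, R. 1993. Self-testing/correcting with applications to numerical problems. *J. Comput. Syst. Sci.* 47(3).

Bonnet, É. 2026. Constant-factor hardness of treewidth and related parameters. arXiv:2612.04558.

Brandão, F. G. S. L., and Harrow, A. W. 2013. Quantum de Finetti theorems under local measurements with applications. In *STOC 2013*.

Chan, S. O. 2016. Approximation resistance from pairwise-independent subgroups. *J. ACM* 63(3).

Cheng, Q., and Wan, D. 2012. A deterministic reduction for the gap minimum distance problem. *IEEE Trans. Information Theory* 58(11).

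Costeira, J. P., and Kanade, T. 1998. A multibody factorization method for independently moving objects. *Int. J. Comput. Vision* 29(3).

Delsarte, P. 1978. Bilinear forms over a finite field, with applications to coding theory. *J. Combin. Theory Ser. A* 25(3).

Elhamifar, E., and Vidal, R. 2013. Sparse subspace clustering: Algorithm, theory, and applications. *IEEE Trans. Pattern Anal. Mach. Intell.* 35(11).

Gabidulin, E. M. 1985. Theory of codes with maximum rank distance. *Problems of Information Transmission* 21(1).

Ganian, R.; Kanj, I.; Ordyniak, S.; and Szeider, S. 2020. On the parameterized complexity of clustering incomplete data into subspaces of small rank. In *AAAI 2020*.

Hair, I. M., and Sahai, A. 2026. Deterministic hardness of approximation for SVP in all finite $\ell_p$ norms. arXiv:2604.01451.

Hardt, M., and Moitra, A. 2013. Algorithms and hardness for robust subspace recovery. In *COLT 2013*.

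Horn, G. B., and Kschischang, F. R. 1996. On the intractability of permuting a block code to minimize trellis complexity. *IEEE Trans. Information Theory* 42(6).

Ishai, Y.; Kushilevitz, E.; Ostrovsky, R.; and Sahai, A. 2006. Cryptography from anonymity. In *FOCS 2006*.

Kashyap, N. 2008. Matroid pathwidth and code trellis complexity. *SIAM J. Discrete Math.* 22(1).

Khot, S. 2006. Ruling out PTAS for graph min-bisection, dense $k$-subgraph, and bipartite clique. *SIAM J. Comput.* 36(4).

Lovett, S. 2009. Unconditional pseudorandom generators for low degree polynomials. *Theory of Computing* 5.

Manurangsi, P. 2017. Inapproximability of maximum biclique problems, minimum $k$-cut and densest at-least-$k$-subgraph from the Small Set Expansion Hypothesis. arXiv:1705.03581.

Marx, D. 2009. A parameterized view on matroid optimization problems. *Theor. Comput. Sci.* 410(44).

Mossel, E. 2010. Gaussian bounds for noise correlation of functions. *Geom. Funct. Anal.* 19(6).

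Raghavendra, P., and Tan, N. 2012. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA 2012*.

Robertson, N., and Seymour, P. D. 1995. Graph minors XIII: The disjoint paths problem. *J. Combin. Theory Ser. B* 63(1).

Smolensky, R. 1987. Algebraic methods in the theory of lower bounds for Boolean circuit complexity. In *STOC 1987*.

Wu, Y.; Austrin, P.; Pitassi, T.; and Liu, D. 2014. Inapproximability of treewidth and related problems. *J. Artif. Intell. Res.* 49.
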